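# Identification of Port-Hamiltonian Systems of Near-Minimal Order from Noisy Frequency Response Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $N$ samples of an $m\times m$ frequency response, of norm at most one, taken on an equispaced or logarithmic grid in a band. Suppose that some passive model of order $n$ matches every sample within $\varepsilon$. We show that polynomially many semidefinite programs and matrix factorizations produce a strictly passive port-Hamiltonian model that matches every sample within $(1+\delta)\varepsilon$. For fixed $m$ and $\delta$, its order exceeds $n$ by a factor that is polylogarithmic in $N/\varepsilon$ and, for logarithmic grids, in the ratio of the band edges. No stability margin, passivity margin or noise model is assumed. An example shows that the least passive order can be arbitrarily large for data that come from a rational function of degree two.

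## 1. Introduction

We are concerned with real linear systems
$$\dot x=Ax+Bu,\qquad y=Cx+Du$$
with $m$ inputs and $m$ outputs. The transfer function $Z(s)$ is known only through measurements $H_j\in\mathbb C^{m\times m}$ at frequencies $0<\omega_1<\dots<\omega_N$. The task is to find a *passive* model of low order with
$$\|Z(i\omega_j)-H_j\|\le\varepsilon,\qquad j=1,\dots,N.\tag{1}$$
Here $\|\cdot\|$ is the spectral norm, and both "order" and "degree" mean McMillan degree. We write $X^{\mathsf H}$ for the conjugate transpose, and $cJ$ for the interval with the same midpoint as $J$ and length $c|J|$. All constants in $O(\cdot)$ are absolute.

Benner, Goyal and Van Dooren [1] form a Loewner model [2] of the data and interpolate it at its spectral zeros. This gives a port-Hamiltonian realization when the Loewner model is strictly passive; see [3] for the non-strict case. With noisy or band-limited data, the Loewner model need not be passive at all. One can then perturb the model [4, 5], fix the poles and solve a convex program [6], use a quasi-convex relaxation [7], or optimize locally over passive models [8, 9]. To our knowledge, none of these methods has a guarantee comparing its order with the least order of a passive solution of (1). The related problem of optimal scalar $H^\infty$ approximation is NP-hard [10].

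We give such a guarantee in Theorem 2.3. The bound depends on the frequencies through one number, which is small for the usual grids.

The main difficulty is that the best passive model may need many resonances *between* the samples, and an unconstrained fit does not reveal how many. We first compute a reference function that agrees with the unknown model on most cones issuing from the frequency axis. These cones cut the passivity constraint into independent local problems. A shortest path then selects the intervals in which additional states are spent.

Several ingredients are borrowed. The reference function uses an analytic version of the error locator of Welch and Berlekamp [11]. Local solutions are joined by the duality argument familiar from Carleson's corona theorem [12]. Rational partitions of unity are used as in [13], and the nested sets of Section 6 follow an idea of Garnett and Jones [14].

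Section 2 states the result. Section 3 studies the local behavior of passive functions, and Section 4 builds passive models from local information. Section 5 obtains the error $O(\varepsilon)$, which Section 6 reduces to $(1+\delta)\varepsilon$. Section 7 contains the example.

## 2. Passive Systems and the Identification Problem

**Definition 2.1.** A real rational $Z(s)$ is *passive* if it is analytic and satisfies $Z+Z^{\mathsf H}\succeq0$ in $\operatorname{Re}s>0$. It is *strictly passive* if it is proper and asymptotically stable, and $Z+Z^{\mathsf H}\succ0$ on the imaginary axis and at infinity.

A strictly passive function has a minimal realization in normalized port-Hamiltonian form,
$$\begin{bmatrix}-A&-B\\ C&D\end{bmatrix}=\mathcal V+\mathcal W,\qquad \mathcal V=-\mathcal V^{\mathsf T},\quad \mathcal W=\mathcal W^{\mathsf T}\succ0 .$$
It is obtained from a strict solution of the Kalman–Yakubovich–Popov (KYP) inequality [1, Section 3].

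**Definition 2.2.** Divide the frequencies into *blocks* of consecutive ones. For a block with largest gap $g$, let $\rho$ be the largest number of its frequencies in a closed interval of length $g$. For a block with one frequency, put $\rho=1$. The *grid constant* $\gamma$ is the sum of the numbers $\rho$.

Any division may be used. An equispaced grid has $\gamma\le2$. A logarithmic grid, divided into octaves, has $\gamma\le3(1+\log_2(\omega_N/\omega_1))$.

**Theorem 2.3.** *There is an absolute constant $C$ with the following property. Let $\|H_j\|\le1$, $0<\varepsilon\le\frac14$, $0<\delta\le1$ and $n\ge1$. Suppose that a passive function of degree at most $n$ satisfies (1), and put*
$$\Lambda=\gamma\,m\log^7(N/\varepsilon).$$
*From the data, $\varepsilon$ and $\delta$, one can compute real, strictly passive port-Hamiltonian models*

*(a) of order at most $C\Lambda n$, with error at most $C\varepsilon$ at every sample;*

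*(b) of order at most $e^{C/\delta}\Lambda^2n$, with error at most $(1+\delta)\varepsilon$ at every sample.*

*The computation consists of arithmetic operations, matrix factorizations and semidefinite programs. Their number and size are polynomial in $N$, $m$, $\log(1/\varepsilon)$ and $1/\delta$.*

We regard these operations as exact and do not analyze rounding errors. The condition $\|H_j\|\le1$ is a normalization.

The proof uses scattering parameters and the variable $z=is$. A *Schur function* is a matrix function that is analytic and of norm at most one in the upper half-plane $\mathbb C_+$. Complex coefficients are allowed. Let $Z$ be the unknown model of Theorem 2.3. Then
$$S=I-2(I+Z)^{-1}$$
is a rational Schur function of $z$ of degree at most $n$. We adjoin the conjugate data at $-\omega_j$. This gives $2N$ real sample points $x_j$, and each block acquires a mirror image.

Let $\mathcal K_j$ be the set of contractions $X$ for which $V=I-X$ is invertible and $\|2V^{-1}-I-H_j\|\le\varepsilon$. The last two requirements are equivalent to
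$$V^{\mathsf H}\big[(I+H_j)^{\mathsf H}(I+H_j)-\varepsilon^2I\big]V-2(I+H_j)V-2V^{\mathsf H}(I+H_j)^{\mathsf H}+4I\preceq0 .$$
By (1), $\sigma_{\min}(I+H_j)\ge1-\varepsilon$, so the bracket is positive definite. Hence $\mathcal K_j$ is described by linear matrix inequalities (LMIs).

The set $\mathcal K_j$ contains $S(x_j)$. Its diameter is at most $4\varepsilon$, because $Z\mapsto I-2(I+Z)^{-1}$ has Lipschitz constant $2$ on matrices with nonnegative Hermitian part. We compute any $S_j\in\mathcal K_j$. Then
$$\|S(x_j)-S_j\|\le4\varepsilon.\tag{2}$$

We use four standard facts.

**(F1) Nevanlinna–Pick interpolation** [15]. Matrices $X_k$ are the values of a Schur function at distinct points $z_k\in\mathbb C_+$ if and only if
$$\big[i(I-X_kX_l^{\mathsf H})/(z_k-\bar z_l)\big]_{k,l}\succeq0 .$$
By a Schur complement, this is an LMI in the $X_k$. If it holds, a rational interpolant can be computed, of degree at most the size of this matrix.

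**(F2) Nehari's theorem** [15, 16]. For a matrix function $G\in L^\infty(\mathbb R)$, the distance to $H^\infty$ is attained and equals the norm of the Hankel operator of $G$. By duality it also equals the supremum of $|\int\operatorname{tr}(Gk)|$ over $k\in H^1$ with $\int\|k\|_1\le1$, where $\|\cdot\|_1$ is the trace norm. If $G$ is rational, a nearest point of degree at most $\deg G$ can be computed.

**(F3) Carleson's embedding theorem** [12]. Call a finite union $\Sigma$ of segments a *Carleson set* if its length inside each square $K\times(0,|K|)$ is $O(|K|)$. Then $\int_\Sigma|k|\,|dz|=O(\|k\|_{H^1})$ for scalar $k\in H^1$.

**(F4) The generalized KYP lemma** [17]. For a rational matrix with fixed denominator, a norm bound on a real interval can be written as an LMI of polynomial size in the numerator coefficients and auxiliary variables.

## 3. Local Behavior of Passive Transfer Functions

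Fix an integer $q\ge1$. It will be $1$ for part (a), and of order $1/\delta$ for part (b). Put
$$L=\lceil\log_2(8Nq/\varepsilon)\rceil,\qquad h=2L^2,\qquad\tau=32h,\qquad\ell=4L\tau .$$
Thus $L\ge5$, $2^{-L}\le\varepsilon/q$ and $\ell=O(L^3)$.

When working with one block, we translate and rescale $z$ so that its samples run from $0$ to $T\le N$ with largest gap one. Every closed unit interval in $[0,T]$ then contains at least one sample and at most $\rho$.

**Lemma 3.1.** *Consider a segment of length $2r$. Let $f$ be analytic, with $\|f\|\le8^L$, in the disc of radius $32r$ about its midpoint. Suppose that $\|f\|\le a$ on a set that meets every closed subsegment of length $r/(2L^2)$. Then $\|f\|\le6a+7\cdot2^{-L}$ within distance $r/L^2$ of the segment.*

*Proof.* On the disc of radius $2r$, the Taylor polynomial $p$ of degree $L$ satisfies $\|f-p\|\le8^L\sum_{k>L}16^{-k}\le2^{-L}$. Let $\mu$ be the maximum of $\|p\|$ on the segment. Markov's inequality gives $\|p^{(k)}\|\le(L^2/r)^k\mu$ there. The case $k=1$ yields $\mu\le a+2^{-L}+\mu/2$. Taylor's formula gives $\|p\|\le e\mu$ within distance $r/L^2$ of the segment. ∎

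**Definition 3.2.** A real point $x$ is *$r$-regular* for a rational Schur function $F$ if $F$ is analytic and $\|F\|\le2$ in $|z-x|<r$. An interval $J$ is *smooth* for $F$ if its midpoint is $64|J|$-regular.

If $x$ is $(r+r')$-regular, then all real points within $r'$ of $x$ are $r$-regular. If $J$ is smooth, then the Taylor polynomial of degree $L$ at its midpoint approximates $F$ within $2^{-L}$ on $4J$.

**Lemma 3.3.** *If $\deg F\le d$, the points that are not $r$-regular form a set of measure at most $55dr$. In particular, only $O(d)$ dyadic intervals of a given length are not smooth.*

*Proof.* Let $p$ run through the poles of $F$, with multiplicity. They lie in the lower half-plane. The function $\kappa(x)=\sum_p|\operatorname{Im}p|/|x-p|^2$ has integral at most $\pi d$. Outside a set of measure $4dr+16\pi dr$, we therefore have $r\kappa(x)\le1/16$ and $|x-p|\ge2r$ for all $p$.

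The function $F\prod_p(z-p)/(z-\bar p)$ is contractive in the lower half-plane, by the maximum principle. For such $x$, and for $|z-x|<r$ with $\operatorname{Im}z<0$, it follows that
$$\|F(z)\|^2\le\prod_p\Big(1+\frac{4|\operatorname{Im}z||\operatorname{Im}p|}{|z-p|^2}\Big)\le e^{16r\kappa(x)}\le e .$$
Finally, an interval $J$ that is not smooth contains no $65|J|$-regular point. ∎

We next construct a scalar function that suppresses the irregular points and is close to one on most cones. For an integer $a$, put
$$\Gamma(a)=\{z:\operatorname{Im}z\ge0,\ |\operatorname{Re}z-a|\le\operatorname{Im}z+1\},\qquad\varphi^*(a)=\sup_{\Gamma(a)}|1-\varphi| .$$

**Lemma 3.4.** *Every rational Schur function of degree at most $d$ has a "locator". This is a scalar rational function $\varphi$, with $|\varphi|\le1$ in $\operatorname{Im}z>-\ell$, such that:*

*(i) $|\varphi(z)|\le9^{-L}$ if $\operatorname{Im}z\ge0$ and $z$ is within $\ell$ of a point that is not $\ell$-regular;*

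*(ii) $\sum_{0\le a\le T}\varphi^*(a)\le C_0dL^5$, where $C_0$ is absolute.*

*Proof.* Choose a maximal $\ell$-separated set of points $c$ that are not $\ell$-regular. The open intervals of length $\ell$ about them are disjoint and contain no $\frac32\ell$-regular point. By Lemma 3.3, there are $O(d)$ of them. Put
$$b_c(z)=\frac{z-c+i\ell}{z-c+9i\ell},\qquad\varphi=\prod_cb_c^{2L}.$$
Each $b_c$ is contractive in $\operatorname{Im}z>-\ell$. Moreover, $|b_c|\le1/3$ when $\operatorname{Im}z\ge0$ and $|z-c|\le2\ell$. This proves (i).

On $\Gamma(a)$ we have $|1-b_c|\le32\ell/(|a-c|+1)$, whose sum over $0\le a\le T$ is $O(\ell L)$. Since $|1-\varphi|\le2L\sum_c|1-b_c|$, assertion (ii) follows. ∎

For a positive integer $Y$, define
$$\alpha=h+LY,\qquad\beta=\lfloor T\rfloor-\alpha,\qquad\Omega=[\alpha,\beta]\times[0,Y].\tag{3}$$
We call the block *short* if $\beta-\alpha<3Y$, and *long* otherwise. A short block has $O(\rho LY)$ samples.

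**Lemma 3.5.** *Let $\varphi$ be a locator of $F$. Let $f$ be rational, with $\|f\|\le2^{L+1}$ in $\mathbb C_+$ and in the disc of radius $\tau$ about each $\ell$-regular point of $F$. Suppose that $\|f(x_j)\|\le K\varepsilon$ at the samples of a long block, where $K\ge1$. Then $\|f(x)\|\le13K\varepsilon$ at all $\ell$-regular $x\in[h,T-h]$, and*
$$\|\varphi f\|\le104K\varepsilon\quad\text{on }\Omega .$$

*Proof.* The first assertion is Lemma 3.1 with $r=h$. At points that are not $\ell$-regular, $\|\varphi f\|\le9^{-L}2^{L+1}\le\varepsilon$. Hence $\|\varphi f\|\le13K\varepsilon$ on $[h,T-h]$. Seen from a point of $\Omega$, the rest of the real axis has harmonic measure at most $1/L$. Since $\log\|\varphi f\|$ is subharmonic,
$$\|\varphi f\|\le13K\varepsilon\,(2^{L+1}/\varepsilon)^{1/L}\le104K\varepsilon\quad\text{on }\Omega.\qquad∎$$

## 4. Passive Models from Local Information

This section provides three operations: joining local solutions, reducing the degree, and correcting single samples.

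**Lemma 4.1.** *Let $\Sigma$ be a Carleson set. Let $G$ be bounded on $\mathbb C_+\setminus\Sigma$ and rational on each component. Suppose that its jumps across $\Sigma$ have norm at most $\eta$, and that $\|G\|\le1+\eta$ on $\mathbb R$. Then some Schur function is within $O(\eta)$ of $G$ almost everywhere on $\mathbb R$.*

*Proof.* Let $k\in H^1$ with $\int\|k\|_1\le1$. As $\log\|k\|_1$ is subharmonic, $\|k\|_1$ is dominated by the modulus of the scalar outer function with boundary modulus $\|k\|_1$. Cauchy's theorem on each component, followed by (F3), gives
$$\Big|\int_{\mathbb R}\operatorname{tr}(Gk)\Big|\le\eta\int_\Sigma\|k\|_1\,|dz|=O(\eta).$$
By (F2), some $F\in H^\infty$ is within $O(\eta)$ of $G$. Its norm is at most $1+O(\eta)$, and we rescale it. ∎

**Lemma 4.2.** *Let $J_1,\dots,J_k$ be real intervals, with $k\le2^L$, and let $2^{-L}\le\eta\le1$. There is a system of LMIs, of size polynomial in $k,m,L$, in the coefficients of $m\times m$ polynomials $P_1,\dots,P_k$ of degree at most $L$, with the following properties.*

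*(i) It is satisfied whenever some Schur function is within $\eta$ of $P_\nu$ almost everywhere on $4J_\nu$, for all $\nu$.*

*(ii) If it is satisfied, one can compute a Schur function of degree $O(mkL)$ that is within $O(\eta)$ of $P_\nu$ on $J_\nu$, for all $\nu$.*

We call the solutions of this system *$\eta$-admissible*.

*Proof.* Let $c_\nu$ be the midpoint of $J_\nu$, and put
$$u_\nu=\frac{x-c_\nu}{|J_\nu|},\quad w_\nu=\frac1{1+u_\nu^{6L}},\quad\theta_\nu=\frac{w_\nu}{\eta+\sum_\mu w_\mu},\quad\theta=\sum_\nu\theta_\nu,\quad P=\sum_\nu\theta_\nu P_\nu .$$
Factor $1-\theta+3\eta=|o|^2$ on $\mathbb R$, where $o$ is rational of degree $O(kL)$ and $o^{\pm1}\in H^\infty$. The conditions are
$$\|P_\nu\|\le1+\eta\ \text{ on }4J_\nu,\qquad\|P_\mu-P_\nu\|\le2\eta\ \text{ on }4J_\mu\cap4J_\nu,\qquad\operatorname{dist}(P/o^2,H^\infty)\le1 .$$
The first two are LMIs by (F4). The function $P/o^2$ has a fixed scalar denominator of degree $O(kL)$. Its Hankel operator is therefore a matrix of size $O(mkL)$ that depends linearly on the coefficients, so the third condition is an LMI as well.

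Outside $4J_\nu$ we have $|u_\nu|>2$. The first condition and Chebyshev's growth bound give $\|P_\nu\|\le2|u_\nu|^L$ there. Consequently, for every real $x$,
$$\sum_{\nu:\,x\notin4J_\nu}\theta_\nu(1+\|P_\nu\|)\le3k\eta^{-1}2^{-5L}\le\eta.\tag{4}$$
In particular, $\|P\|\le\theta+2\eta$.

Let $F$ be a Schur function as in (i). The first two conditions are immediate. The third follows from
$$\|F-P\|\le1-\theta+\sum_\nu\theta_\nu\|F-P_\nu\|\le1-\theta+2\eta\le|o|^2 .$$

For (ii), fact (F2) gives $X\in H^\infty$ of degree $O(mkL)$ with $\|X-P/o^2\|\le1$. Then $F=o^2X$ satisfies $\|F-P\|\le1-\theta+3\eta$, and hence $\|F\|\le1+5\eta$. On $J_\nu$ we have $w_\nu\ge1/2$, so $1-\theta\le2\eta$ and $\|F-P\|\le5\eta$. The second condition and (4) give $\|P-P_\nu\|=O(\eta)$ on $J_\nu$. Thus $F/(1+5\eta)$ has the required properties. ∎

**Lemma 4.3.** *Let $F$ be a rational Schur function, let $0<\eta\le1$, and prescribe contractions $X_j$ at $p$ of the sample points. One can compute a Schur function of degree at most $\deg F+mp$ that is within $\eta$ of $X_j$ at these points and within $\eta$ of $F$ at all other sample points.*

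*Proof.* Consider one prescribed point, and put $E=(1-\eta/2)X_j$. The map
$$\mathcal M(X)=E+(I-EE^{\mathsf H})^{1/2}X(I+E^{\mathsf H}X)^{-1}(I-E^{\mathsf H}E)^{1/2}$$
is an automorphism of the closed unit ball, with $\mathcal M(0)=E$ and Lipschitz constant at most $4/\eta^2$. Both $\mathcal M$ and its inverse are linear fractional with constant coefficients, so they preserve the degree. Replace $F$ by
$$\mathcal M\Big(\frac{z-x_j}{z-x_j+it}\,\mathcal M^{-1}(F)\Big),\qquad t=\frac{\eta^3}{16N}\min_{k\ne l}|x_k-x_l| .$$
This is a Schur function of degree at most $\deg F+m$. It equals $E$ at $x_j$, and its other sample values have moved by at most $\eta/(4N)$. Repeat this for the at most $2N$ prescribed points. ∎

## 5. Identification with a Constant Loss in Accuracy

Put $n_1=\lceil6C_0nL^5\rceil$ and $Y=4n_1$ in (3). The following steps are carried out in each long block.

### 5.1. A reference function

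We minimize $\sum_{0\le a\le T}t_a$ over numbers $t_a$, scalar functions $\varphi_0$ and $m\times m$ functions $\psi_0$, subject to
$$\begin{aligned}&\varphi_0\text{ and }2^{-L}\psi_0\text{ are analytic and contractive in }\operatorname{Im}z>-\tau,\\&\|\varphi_0(x_j)S_j-\psi_0(x_j)\|\le5\varepsilon\quad\text{at the samples of the block},\\&|1-\varphi_0(z)|\le t_a\quad\text{for }z\in\Gamma(a)\cap(\mathbb Z+i\mathbb Z),\ \operatorname{Im}z\le T.\end{aligned}\tag{5}$$
Only $O(N^2)$ function values occur. By (F1), this is a semidefinite program, and we may take $\varphi_0,\psi_0$ rational.

**Lemma 5.1.** *The minimum in (5) is at most $C_0nL^5$.*

*Proof.* Let $\varphi$ be a locator of $S$, and put
$$\psi(z)=\sum_{k=1}^L(-1)^{k+1}\binom Lk(\varphi S)(z+ik\tau).$$
Then $\psi$ is analytic and $\|\psi\|\le2^L$ in $\operatorname{Im}z>-\tau$. Up to sign, $\varphi S-\psi$ is the $L$-th difference of $\varphi S$ with step $i\tau$.

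At an $\ell$-regular point, Cauchy's estimate bounds this difference by $2\tau^LL!/(3L\tau)^L\le2^{-L}$. At any other real point, Lemma 3.4(i) bounds it by $2^L9^{-L}\le2^{-L}$. By (2), the choice $(\varphi_0,\psi_0,t_a)=(\varphi,\psi,\varphi^*(a))$ is feasible. ∎

Fix a minimizer, and put $R=\psi_0/\varphi_0$. Call an integer $a\in[0,T]$ *clear* if $t_a\le1/4$. Since $|\varphi_0'|\le1/\tau$ in the closed upper half-plane, a clear $a$ satisfies
$$|\varphi_0|\ge\tfrac12\quad\text{on }\Gamma(a)\cap\{\operatorname{Im}z\le T\}.\tag{6}$$

Call $a$ *good* if it is clear and $\varphi^*(a)\le1/2$, where $\varphi$ is the locator of $S$. Good integers are used only in the analysis. By Lemmas 3.4 and 5.1, at most $n_1$ integers in $[0,T]$ are not good.

Lemma 3.5 applies to $f=\varphi_0S-\psi_0$ with $K=9$. For good $a$, it gives
$$\|\varphi_0S-\psi_0\|\le2000\varepsilon,\qquad\|S-R\|\le4000\varepsilon\qquad\text{on }\Gamma(a)\cap\Omega.\tag{7}$$

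### 5.2. Local passivity tests

For integers $a<b$ in $[\alpha,\beta]$, let $\Sigma_{ab}$ consist of the two vertical sides and the top of the square $[a,b]\times[0,b-a]$. Put $y_0=8^{-L}$. Divide $\Sigma_{ab}+iy_0$ into $O(L)$ segments, each with half-length at most $1/32$ of the height of its midpoint. Place $4L^2+1$ equispaced points on each segment.

Call $[a,b]$ *feasible* if some Schur function $F$ satisfies $\|\varphi_0F-\psi_0\|\le2000\varepsilon$ at all these points. By (F1), this is an LMI test, and $F$ can be taken rational.

Suppose that the test succeeds and that $a,b$ are clear. Lemma 3.1 gives $\|\varphi_0F-\psi_0\|=O(\varepsilon)$ on all of $\Sigma_{ab}+iy_0$. A shift by $iy_0$ changes $\varphi_0$ and $\psi_0$ by at most $2^Ly_0\le\varepsilon$. By (6), the Schur function $F_{ab}(z)=F(z+iy_0)$ therefore satisfies
$$\|F_{ab}-R\|=O(\varepsilon)\quad\text{on }\Sigma_{ab}.\tag{8}$$

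Form a directed graph on the clear integers in $[\alpha,\beta]$, with two kinds of edges:

- a *quiet* edge $a\to a+1$, of cost zero, if $\|R\|\le1+4000\varepsilon$ on $[a,a+1]$;
- an *open* edge $a\to b$, of cost $b-a$, if $[a,b]$ is feasible.

A path from $a$ to $b$ is charged the additional cost $(a-\alpha)+(\beta-b)$. We compute a cheapest path. Let $W$ be the union of the intervals of its quiet edges, intersected with $[\alpha+Y,\beta-Y]$.

**Lemma 5.2.** *The cheapest path costs at most $2n_1$. Moreover, there is one Schur function that is within $O(\varepsilon)$ of $R$ almost everywhere on $W$, simultaneously for all long blocks.*

*Proof.* Let $a<b$ be consecutive good integers in $[\alpha,\beta]$. If $b=a+1$, then (7) provides a quiet edge. Otherwise $\Sigma_{ab}+iy_0$ has height at most $n_1+2\le Y$ and lies in $\Gamma(a)\cup\Gamma(b)$. By (7), the test then succeeds with $F=S$. The cost $b-a$ is at most twice the number of integers skipped. Hence the path through all good integers costs at most $2n_1$.

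The cheapest path thus omits at most $2n_1$ integers of $[\alpha,\beta]$. Since $Y=4n_1$, it has good vertices $a_*\le\alpha+Y$ and $b_*\ge\beta-Y$. Put $\Omega_*=[a_*,b_*]\times[0,Y]$, and define
$$G=\begin{cases}F_{ab}&\text{in the square over each open edge }[a,b]\subset[a_*,b_*]\text{ of the path},\\R&\text{in the rest of }\Omega_*,\\S&\text{outside the rectangles }\Omega_*\text{ of all long blocks}.\end{cases}$$
The region in which $G=R$ is covered by the cones of the vertices of the path. By (6), $R$ has no poles there. On the real axis, $\|G\|\le1+4000\varepsilon$.

The vertical sides of $\Omega_*$ lie in the cones of $a_*$ and $b_*$. Each point of its top lies in the cone of a good integer, because $Y\ge n_1+1$. By (7) and (8), all jumps of $G$ are $O(\varepsilon)$.

Finally, consider rectangles with non-overlapping bases on $\mathbb R$, each no higher than it is wide. Their vertical sides and tops form a Carleson set. Indeed, the bases of length at most $|K|$ that meet an interval $K$ lie in $3K$, and at most two longer bases meet its interior. This applies to the squares, and also to the rectangles $\Omega_*$. Lemma 4.1 completes the proof. ∎

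### 5.3. A model of low order

We *accept* a dyadic interval $J$ of length at least one if $4J\subset W$ and some polynomial $P_J$ of degree at most $L$ satisfies $\|P_J-R\|\le250\varepsilon$ on $4J$. By (F4), this is an LMI test.

> **Algorithm 1.** Input: the data, $\varepsilon$ and $n$.
> 1. In each long block, solve (5), carry out the local tests, and compute a cheapest path.
> 2. Determine the maximal accepted intervals $J$ and their polynomials $P_J$.
> 3. Apply Lemma 4.2(ii) to the polynomials of all blocks together, with $\eta=C_1\varepsilon$ for a sufficiently large absolute constant $C_1$.
> 4. At the samples outside these intervals, prescribe the values $S_j$ by Lemma 4.3, with accuracy $\varepsilon$.

If $C_1\varepsilon>1$, we return the zero function instead.

**Proposition 5.3.** *Algorithm 1 returns a Schur function $F$ of degree $O(\gamma mnL^7)$ with $\|F(x_j)-S_j\|=O(\varepsilon)$ for all $j$.*

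*Proof.* The case $C_1\varepsilon>1$ is trivial. Otherwise, there are at most $2N$ maximal accepted intervals. Their polynomials are $\eta$-admissible by Lemmas 5.2 and 4.2(i). At samples in $W$, (5) and (6) give $\|R(x_j)-S_j\|\le10\varepsilon$. This proves the error bound.

To bound the degree, we count the rejected dyadic intervals of length $r\in[1,2T]$ that meet $[0,T]$. By Lemma 5.2, the set $[0,T]\setminus W$ consists of $O(Y)$ intervals of total length $O(LY)$. Thus $4J\not\subset W$ for only $O(Y+LY/r)$ intervals $J$.

Suppose that $4J\subset W$ and that the midpoint of $J$ is $(\ell+64r)$-regular for $S$. Lemma 3.5 and (6) give $\|S-R\|\le234\varepsilon$ on $4J$. The Taylor polynomial of $S$ then shows that $J$ is accepted. By Lemma 3.3, the regularity condition fails for only $O(n\ell)=O(Y)$ intervals.

Summing over the $O(L)$ lengths, we find $O(LY)=O(nL^6)$ rejected intervals per long block. A maximal accepted interval has a rejected parent, and there are at most $2\gamma$ blocks. Step 3 therefore gives degree $O(\gamma mnL^7)$.

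A sample treated in Step 4 lies in a short block or in a rejected unit interval. There are $O(\gamma nL^6)$ such samples, and each adds at most $m$ to the degree. ∎

## 6. Identification with Nearly Optimal Accuracy

Let $F$ be the output of Algorithm 1, and let $k=\max(n,\deg F)$. We now assume that $q$ exceeds a sufficiently large absolute constant. We redefine the quantities in (3), and with them the long blocks, by
$$k_1=\lceil4C_0kL^5\rceil,\qquad Y=2\cdot4^qk_1 .$$
We first show that $F$ can be moved onto $S$ at most samples by a correction of small variation.

**Lemma 6.1.** *There is a function $G$ on $\mathbb R$, within $O(\varepsilon/q)$ of a Schur function almost everywhere, with the following properties on the interval $[\alpha+Y,\beta-Y]$ of each long block:*

*(i) $\|G(x_j)-S(x_j)\|=O(\varepsilon)$ at all samples, and $G(x_j)=S(x_j)$ at all but $O(\rho Y)$ of them;*

*(ii) $G-F$ oscillates by $O(\varepsilon/q)$ on intervals of length at most $4/q$;*

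*(iii) the total variation of $G-F$ is $O(\varepsilon Y)$.*

*Proof.* Put $f=F-S$, and let $\varphi$ be a locator of $\operatorname{diag}(S,F)$. Let $U_0$ be the union of the intervals $(a-1,a+1)$ over the integers $a\in[0,T]$ with $\varphi^*(a)>1/2$. There are at most $k_1$ such integers. For $l=1,\dots,q$, let $U_l$ be the union of all open intervals $K$ with $|K\cap U_{l-1}|>|K|/2$.

A covering with overlap two shows that $|U_l|\le4|U_{l-1}|$. Hence $|U_q|\le Y$. The definition also gives the following properties:

- $U_l$ has at most $k_1$ components, each of length at least two;
- if $I$ is a component of $U_{l-1}$, then $3I\subset U_l$;
- if $I$ is a component of $U_l$, then $|I\cap U_{l-1}|\le|I|/2$.

Retain the components of $U_q$ that lie in $[\alpha,\beta]$, together with the components of $U_1,\dots,U_{q-1}$ inside them. Every component that meets $[\alpha+Y,\beta-Y]$ is retained. Summing over the retained components of all long blocks, put
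$$\chi=\frac1q\sum_I\mathbf 1_{I\times[0,|I|)},\qquad G=S+\chi f .$$
Since $0\le\chi\le1$, the function $G$ is a pointwise convex combination of $S$ and $F$. Thus $\|G\|\le1$.

The endpoints of a retained $I$ lie outside $U_0$. The vertical sides and top of its square therefore lie in $\Omega$ and in cones on which $|\varphi|\ge1/2$. By Lemma 3.5, the jumps of $G$ are $O(\varepsilon/q)$.

We check that these sides form a Carleson set, with a constant independent of $q$. Fix an interval $K$. The components of length at most $|K|$ that meet $K$ lie in $3K$. By the third property, their total length is at most $6|K|$. A longer component contributes only if it has an endpoint in $K$, and this can happen in at most two blocks. In each block it happens at only one level, because by the second property all higher levels contain $K$. So only $O(1)$ longer components contribute. Lemma 4.1 now gives a Schur function within $O(\varepsilon/q)$ of $G$.

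Property (i) holds because $\chi=0$ outside $U_q$. For the other two, note that $G-F=-(1-\chi)f$ vanishes on $U_1$. A point $x\in[\alpha,\beta]\setminus U_1$ has $|\varphi(x)|\ge1/2$, so it is $\ell$-regular for both $S$ and $F$. Let $r(x)$ be the largest $r\in\{h,2h,4h,\dots\}$ such that $x$ is $32r$-regular for both and $[x-r,x+r]\subset[0,T]$.

By Lemma 3.1, $\|f\|=O(\varepsilon)$ in the disc of radius $r(x)/L^2\ge2$ about $x$. Hence $f$ and $f'$ are $O(\varepsilon)$ within distance one of $x$. Endpoints of different levels are at least two apart, so $\chi$ varies by at most $1/q$ on an interval of length $4/q$. This proves (ii).

Cauchy's estimate also gives $\|f'(x)\|=O(\varepsilon L^2/r(x))$. By Lemma 3.3, the set on which $r(x)=r$ has measure $O(kr)$. Therefore $\int_{[\alpha,\beta]\setminus U_1}\|f'\|=O(\varepsilon kL^3)$. The at most $2qk_1$ jumps of $\chi$ contribute $O(\varepsilon k_1)$ to the variation. This proves (iii). ∎

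A correction of this kind can be found by convex optimization. Let $\lambda$ be the power of two in $(1/(2q),1/q]$. A *cell* is a dyadic interval $J$ of length $\lambda$ in a long block that is smooth for $F$ and satisfies $4J\subset[\alpha+Y,\beta-Y]$. There are at most $4Nq\le2^L$ cells. Let $Q_J$ be the Taylor polynomial of $F$ of degree $L$ at the midpoint of $J$.

Put $\eta=C_2\varepsilon/q$, where $C_2$ is a sufficiently large absolute constant. Over matrices $D_J,X_j$ and numbers $e_j\ge0$, we solve the semidefinite program
$$\begin{aligned}\text{minimize}\quad&\sum_{\text{long blocks}}\rho\sum_{J,J'\text{ adjacent cells}}\|D_J-D_{J'}\|+\sum_je_j\\\text{subject to}\quad&\text{the polynomials }Q_J+D_J\text{ are }\eta\text{-admissible},\\&X_j\in\mathcal K_j,\quad\|Q_J(x_j)+D_J-X_j\|\le\eta+e_j\quad\text{for }x_j\in J.\end{aligned}\tag{9}$$

Its minimum is $O(\gamma\varepsilon Y)$. To see this, take $X_j=S(x_j)$, and let $D_J$ be the value of $G-F$ at the midpoint of $J$. By Lemma 6.1(ii), $Q_J+D_J$ is within $O(\varepsilon/q)$ of $G$ on $4J$. Admissibility follows from Lemma 4.2(i), and Lemma 6.1(i) and (iii) bound the objective.

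Fix a minimizer. We now *accept* a dyadic interval $I$ of length at least $2\lambda$ if:

- $I$ is smooth for $F$;
- $8I\subset[\alpha+Y,\beta-Y]$;
- the variation of the sequence $D_J$ over the cells meeting $4I$ is at most $\eta$.

The first two conditions ensure that $4I$ is covered by cells. For an accepted $I$, put $P_I=Q_I+D_J$, where $J$ is any cell in $I$.

> **Algorithm 2.** Input: the data, $\varepsilon$, $n$, $q$ and the output $F$ of Algorithm 1.
> 1. Solve (9).
> 2. Apply Lemma 4.2(ii) to the polynomials $P_I$ of the maximal accepted intervals, with accuracy a sufficiently large absolute multiple of $\eta$.
> 3. At the samples outside these intervals, and at those with $e_j>\eta$, prescribe the values $S_j$ by Lemma 4.3, with accuracy $\eta$.

**Proposition 6.2.** *Algorithm 2 returns a Schur function $\widehat F$ of degree $O(q4^q\gamma mkL^7)$ with $\operatorname{dist}(\widehat F(x_j),\mathcal K_j)=O(\varepsilon/q)$ for all $j$.*

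*Proof.* By Lemma 4.2(ii), some Schur function is within $O(\eta)$ of $Q_J+D_J$ on every cell $J$. This function is within $O(\eta)$ of $P_I$ on $4I$ for every accepted $I$. Lemma 4.2(i) therefore justifies Step 2. At a sample covered by an accepted interval, the result of Step 2 is within $O(\eta)+e_j$ of $X_j$. Step 3 treats the remaining samples and those with $e_j>\eta$. This proves the error bound.

Let $v$ be the variation of the sequence $D_J$ in a long block. Among the dyadic intervals of length $r\in[2\lambda,2T]$ that meet $[0,T]$, the three conditions reject $O(k)$, $O(1+LY/r)$ and $O(v/\eta)$ intervals, respectively. We sum over the $O(L)$ lengths and over the blocks, with weights $\rho$. Since $\sum\rho v=O(\gamma\varepsilon Y)$, the total is $O(\gamma qLY)$.

As in Proposition 5.3, this bounds both the number of maximal accepted intervals and the number of samples outside them. In addition, only $O(\gamma qY)$ samples have $e_j>\eta$. The degree is therefore $O(\gamma mqL^2Y)$. ∎

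*Proof of Theorem 2.3.* Suppose first that $n$ is known. For (a), use Algorithm 1 with $q=1$. For (b), use both algorithms with $q=\lceil C_3/\delta\rceil$, where $C_3$ is a sufficiently large absolute constant. In either case we obtain a Schur function $\widehat F$ whose sample values are within $O(\varepsilon/q)$ of the sets $\mathcal K_j$.

Return to the variable $s$, and put
$$\widehat S(s)=\frac{1-\varepsilon/q}2\Big(\widehat F(s)+\overline{\widehat F(\bar s)}\Big),\qquad\widehat Z=2(I-\widehat S)^{-1}-I .$$
The function $\widehat S$ is real, has norm less than one, and has degree at most $2\deg\widehat F$. Hence $\widehat Z$ is strictly passive and has a normalized port-Hamiltonian realization of that order. Since $L=O((1+\log q)\log(N/\varepsilon))$, Propositions 5.3 and 6.2 give the stated orders.

The sets $\mathcal K_j$ are convex, and mirrored samples have conjugate sets. Thus $\sigma=\|\widehat S(i\omega_j)-X\|=O(\varepsilon/q)$ for some $X\in\mathcal K_j$. As $\|H_j\|\le1$, we have $\|(I-X)^{-1}\|\le5/4$. If $\sigma\le2/5$, the resolvent identity gives
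$$\|\widehat Z(i\omega_j)-H_j\|\le\varepsilon+7\sigma .$$
This proves the error bound in (b). It also proves the bound in (a) when $\varepsilon$ is below an absolute constant. For larger $\varepsilon$, the model $\widehat Z=I$ satisfies (a).

If $n$ is unknown, we run the procedure for $n=1,\dots,N$. We discard the runs that are infeasible or miss the error bound, and keep the model of least order. Larger values are unnecessary, because for $n=N$ all blocks are short and Lemma 4.3 alone fits the data.

Each run uses $O(N^2)$ semidefinite programs, one shortest path computation per long block, and the constructions of Section 4. All of them have size polynomial in $N,m,L,q$. ∎

**Remark 6.3.** The error bound concerns the sample points. Under our assumptions, no uniform bound between them is possible. The construction of Lemma 4.3 changes a Schur function arbitrarily at an unsampled frequency, at the cost of $m$ states and with arbitrarily small effect on the data. Passivity of the computed model holds on the whole frequency axis.

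## 7. An Illustrative Example

We show that the least passive order cannot be read off from an unconstrained or stable fit. Let $N\ge4$ be even, let $1/N\le\varepsilon\le1/4$, and put
$$\omega_j=\frac12+\frac{j-1/2}N,\qquad H(s)=-\frac1{2N}\,\frac s{s^2+1},\qquad H_j=H(i\omega_j).$$
Then $|H_j|\le1/(2N|\omega_j-1|)\le1$. The data have an exact model of degree two. Moving its poles slightly to the left gives an asymptotically stable model of degree two within the tolerance.

**Proposition 7.1.** *The least degree of a passive solution of (1) is at least $1/(100\varepsilon)-2$ and at most $O(1/\varepsilon)$.*

*Proof.* Only $O(1/\varepsilon)$ samples have $|H_j|>\varepsilon/2$. For the upper bound, start from the constant impedance $\varepsilon/4$. Correct these samples and their mirror images in scattering form by Lemma 4.3, and make the result real as above.

For the lower bound, let $Z$ be a passive solution of degree $n$. Then $g=Z-H$ is passive. With $y=1/(32N\varepsilon)$, we have $\operatorname{Re}g(i+y)\ge1/(4Ny)=8\varepsilon$. The harmonic function $\operatorname{Re}[g/(g+8\varepsilon)]$ takes values in $[0,1]$. It is at least $1/2$ at $i+y$, and at most $1/4$ wherever $|g|\le2\varepsilon$.

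Seen from $i+y$, the frequencies with $|g|>2\varepsilon$ therefore have harmonic measure at least $1/4$. Since $y\le1/32$, those outside $[\omega_1,\omega_N]$ contribute less than $1/8$. The remaining ones have length at least $\pi y/8$, so they meet at least $\pi/(256\varepsilon)$ gaps between samples.

In each such gap, the rational function $g(s)g(-s)-4\varepsilon^2$ vanishes at least twice. It is not identically zero and has degree at most $2(n+2)$. Hence $n+2\ge\pi/(256\varepsilon)$. ∎

## 8. Conclusions

On equispaced and logarithmic grids, semidefinite programming yields a port-Hamiltonian model whose sample error is within $1+\delta$ of the prescribed tolerance. For fixed $m$ and $\delta$, its order is within a polylogarithmic factor of the least passive order. This gives frequency-limited port-Hamiltonian identification, as proposed in [1], a guarantee that does not require a passive Loewner model.

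The constants and exponents are large, and we make no claim of practical efficiency. It remains open whether the dependence on the grid and on the number of ports can be removed, and whether a constant factor in the order is attainable.
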